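# Oracle Bounds on Forgetting in Continual Learning without Laplace's Method

Claude

*Autonomous unpublished manuscript*

## Abstract

A continual learner meets its tasks one at a time and should stay accurate on those it has left behind. Friedman and Meir (2025) bound the limiting loss of the sequential Gibbs posterior on past tasks by the loss of oracles that each omit one task. We prove their theorem from Jensen's inequality, Hoeffding's lemma and a one-line comparison of losses. The proof needs no derivatives, unique minimizers or covariance condition, and it bounds each task separately for any fixed number of tasks. We also give short proofs of their data-dependent bounds and their bounds for related tasks. Finally, we show that the phrase "for any $\lambda_T>0$" in their statement cannot be taken literally, and we determine the temperatures for which the bound holds.

## 1 Introduction

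In continual learning, a single model is updated on a sequence of tasks, often without access to earlier data. Its loss on earlier tasks is called backward transfer, and the growth of this loss is called forgetting. A basic theoretical question is how small the backward transfer can be kept when the tasks are arbitrary.

Many existing answers are tied to a model class, such as linear regression (Evron et al., 2022; Lin et al., 2023) or networks in the Neural Tangent Kernel regime (Doan et al., 2021). Friedman and Meir (2025), henceforth FM, instead obtain general bounds by PAC-Bayes methods. We write FM-$x.y$ for their result numbered $x.y$. Their later work (Friedman and Meir, 2026) concerns a different quantity, the cumulative loss.

We take FM-4.3, the oracle bound for arbitrary task distributions, as their main theorem. The only earlier proof we know is theirs, and it has four stages:

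1. A change of measure bounds the loss on an old task.
2. Unrolling the Gibbs updates turns this bound into a ratio of two partition functions.
3. Further concentration steps and a covariance assumption replace empirical losses by expected losses in both.
4. Laplace's method expands both, and their Hessian factors cancel.

In this work, we avoid comparing these partition functions. Measured against the oracle that omits task $i$, the excess loss on task $i$ never exceeds the excess *total* loss. The Gibbs posterior controls the total loss directly, so the theorem follows at once. The whole proof consists of Appendices B.2 and B.3. Table 1 compares the two arguments.

**Table 1:** The two proofs of the main theorem.

| | FM | Theorem 4.2 below |
|---|---|---|
| Bounded loss | Twice continuously differentiable | Continuous |
| Hypothesis set | Compact subset of $\mathbb R^d$ | Subset of $\mathbb R^d$ |
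| Oracle minimizers | Unique | Need not be unique |
| Covariance assumption | Used | Not used |
| Laplace expansions | Two | None |
| Conclusion | Task average, $m,T\to\infty$ | Each task, each $T$, $m\to\infty$ |

The ingredients are not new. Lemma 4.1 is a case of the standard PAC-Bayes oracle inequality (Catoni, 2007; Alquier et al., 2016; Alquier, 2021, Section 4.1), which we prove in full. Restricting the prior to a set of small loss is the usual prior-mass argument (e.g., Syring and Martin, 2020). The comparison of losses is familiar from leave-one-out analyses of empirical risk minimization (e.g., Mukherjee et al., 2006), where an example rather than a task is left out. The product form of the posterior is already used by FM. Our contribution is the observation that these elementary facts suffice, together with the analysis of the temperature.

Section 3 treats the data-dependent bounds and Section 4 the oracle bounds. Section 5 shows that our conditions on the temperature cannot be removed.

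## 2 Problem definition

There are $T\ge2$ tasks with fixed distributions $\mathcal D_1,\dots,\mathcal D_T$. Task $t$ supplies a sample $S_t\sim\mathcal D_t^{m_t}$, and the samples are independent. The hypothesis set $\mathcal H$ carries a data-free prior $P$. A bare $\mathbb E$ denotes expectation over the samples.

**Assumption 1.** The loss is measurable and $0\le\ell(h,z)\le K$.

This assumption is in force throughout, as in FM.

**Definition 1.** The expected and empirical losses, and their totals, are
$$L_t(h)=\mathbb E_{z\sim\mathcal D_t}\ell(h,z),\qquad \hat L_t(h)=\frac1{m_t}\sum_{z\in S_t}\ell(h,z),\qquad R=\sum_{t=1}^TL_t,\qquad \hat R=\sum_{t=1}^T\hat L_t .$$
For a function $f$ and a distribution $\rho$ on $\mathcal H$, we write $f(\rho)=\mathbb E_\rho f$.

**Definition 2.** If a learner holds the distribution $Q_{1:t}$ after task $t$, its *backward transfer* and *forgetting* are
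$$\mathrm{BWT}(Q_{1:T})=\frac1{T-1}\sum_{t<T}L_t(Q_{1:T}),\qquad F=\mathrm{BWT}(Q_{1:T})-\frac1{T-1}\sum_{t<T}L_t(Q_{1:t}).$$

A bound on $\mathrm{BWT}$ becomes a bound on $F$ by subtraction, so we state only the former.

## 3 Data-dependent bounds for backward transfer

We begin with the bounds that hold for every algorithm. Section 4 does not depend on them.

**Theorem 3.1** (Forgetting; FM-3.1 and FM-3.2). *Fix $\lambda>0$ and the previous posterior $\pi=Q_{1:T-1}$. For every $S_T$, every distribution $\rho$ and every bounded measurable $f$,*
$$f(\rho)\le\hat L_T(\rho)+\frac1\lambda D_{\mathrm{KL}}(\rho\|\pi)+\frac1\lambda\log\mathbb E_\pi e^{\lambda(f-\hat L_T)}.\tag{1}$$
*Moreover, with probability at least $1-\delta$ over $S_T$, all $\rho$ satisfy*
$$\mathrm{BWT}(\rho)\le\hat L_T(\rho)+\frac{D_{\mathrm{KL}}(\rho\|\pi)+\log(1/\delta)}\lambda+\frac{\lambda K^2}{8m_T}+\frac1{\lambda(T-1)}\sum_{t<T}\log\mathbb E_\pi e^{\lambda(L_t-L_T)}.\tag{2}$$

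The proof is in Appendix B.1. Inequality (1) is the change of measure of Donsker and Varadhan (1975), and FM-3.1 is the case $f=L_s$. For (2), we average over tasks before applying (1), so no union bound is needed.

## 4 Oracle bounds for backward transfer

**Definition 3.** The *sequential Gibbs learner* starts at $P$. On task $t$, it multiplies its current distribution by $e^{-\lambda_t\hat L_t}$ and normalizes. Its final posterior is therefore
$$Q(dh)\propto e^{-\sum_{t=1}^T\lambda_t\hat L_t(h)}P(dh).$$

All our oracle bounds rest on the following two estimates.

**Lemma 4.1.** *Let $I\subseteq\{1,\dots,T\}$, $f=\sum_{t\in I}L_t$ and $\hat f=\sum_{t\in I}\hat L_t$. For a fixed distribution $\pi$ and $\lambda>0$, set $Z_\pi=\mathbb E_\pi e^{-\lambda\hat f}$ and $\rho=e^{-\lambda\hat f}\pi/Z_\pi$. Then*
$$\mathbb E f(\rho)\le\sum_{t\in I}\frac{\lambda K^2}{8m_t}-\frac1\lambda\mathbb E\log Z_\pi,\tag{3}$$
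*and, for every fixed set $U$ with $\pi(U)>0$,*
$$-\frac1\lambda\mathbb E\log Z_\pi\le\mathbb E_\pi[f\mid U]+\frac1\lambda\log\frac1{\pi(U)}.\tag{4}$$

The proof is in Appendix B.2.

### 4.1 Oracle bounds for multiple tasks

As in FM's proof, all tasks now share a sample size $m$ and a parameter $\lambda=\lambda(m,T)$, so that $Q\propto e^{-\lambda\hat R}P$.

**Assumption 2.** (1) $\mathcal H\subseteq\mathbb R^d$, and $\ell(\cdot,z)$ is continuous for each $z$. (2) For each $i<T$, the function $R-L_i$ has a global minimizer $g_i$ in the support of $P$. That is, every neighborhood of $g_i$ has positive prior mass.

FM's assumptions imply these. They denote $g_i$ by $h^*_{1:T/i}$ and require "$P(g_i)>0$". We read this as the support condition, which covers both an atom at $g_i$ and a density that is positive and continuous there. Write
$$B_{m,T}=\mathbb E\,\mathrm{BWT}(Q),\qquad O_T=\frac1{T-1}\sum_{i<T}L_i(g_i).$$

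**Theorem 4.2** (Main theorem; FM-4.3). *Let Assumption 2 hold. For each fixed $T$, suppose that $\lambda\to\infty$ and $\lambda/m\to0$ as $m\to\infty$. This includes FM's choice $\lambda=\sqrt m/T$. Then, for every $T$ and every $i<T$,*
$$\limsup_{m\to\infty}\mathbb E L_i(Q)\le L_i(g_i).\tag{5}$$
*In particular, whenever the two limits exist,*
$$\lim_{m,T\to\infty}B_{m,T}\le\lim_{T\to\infty}O_T.\tag{6}$$
*The left side may be the joint limit, or the iterated limit with $m\to\infty$ first.*

Inequality (6) is FM's conclusion. The proof is in Appendix B.3. Its main idea is to rewrite the statement that $g_i$ minimizes $R-L_i$ as
$$L_i(h)-L_i(g_i)\le R(h)-R(g_i)\qquad\text{for all }h\in\mathcal H.\tag{7}$$
It is then enough that $Q$ does as well as $g_i$ in total loss. We never need to know where $Q$ concentrates, which is why curvature and uniqueness play no role.

FM state their theorem for any $\lambda_T>0$, although their proof sets $\lambda_T=\sqrt m/T$. The next result, which Theorem 4.2 does not use, covers other temperatures.

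**Theorem 4.3** (Other temperatures). *Let Assumption 2 hold, and let $\mathcal H$ be compact, as in FM.*

*(a) Theorem 4.2 holds without the condition $\lambda/m\to0$.*

*(b) If the functions $\ell(\cdot,z)$ form an equicontinuous family, then $\limsup\,(B_{m,T}-O_T)\le0$ along every sequence of triples $(m,T,\lambda)$ with $T\to\infty$ and $\lambda T\to\infty$.*

The proof is in Appendix B.4. Part (b) allows any constant $\lambda>0$, and even a constant sample size. It applies, for instance, when the loss is Lipschitz in $h$ uniformly in $z$.

### 4.2 Oracle bounds for related tasks

Sample sizes and parameters may now differ between tasks. FM measure the agreement of task $i$ with the others by
$$\mathrm{cov}_P(i)=\mathrm{cov}_{h\sim P}\Big(e^{-\lambda_i\hat L_i(h)},\;e^{-\sum_{j\ne i}\lambda_j\hat L_j(h)}\Big),$$
where their proofs take $\lambda_i=\lambda_T$. Both of their theorems on related tasks follow from one inequality.

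**Theorem 4.4** (Forgetting, Generalization). *Fix $i\le T$ and the samples $S_j$, $j\ne i$. Suppose that $\mathrm{cov}_P(i)\ge0$ for almost every $S_i$. Then every fixed set $U$ with $P(U)>0$ satisfies*
$$\mathbb E_{S_i}L_i(Q)\le\frac{\lambda_iK^2}{8m_i}+\mathbb E_P[L_i\mid U]+\frac1{\lambda_i}\log\frac1{P(U)}.\tag{8}$$

Taking $U=\mathcal H$ gives the bound $\lambda_iK^2/(8m_i)+L_i(P)$, which is FM-4.5. Shrinking $U$ gives the following.

**Corollary 4.5** (FM-4.4). *Let all $m_t=m$ and $\lambda_t=\sqrt m$. Suppose that $L_i$ is continuous, that it has a minimizer $h_i^*$ in the support of $P$, and that $\mathrm{cov}_P(i)\ge0$ almost surely for all large $m$. Then*
$$\lim_{m\to\infty}\mathbb E L_i(Q)=L_i(h_i^*).$$

Averaging over $i<T$ gives FM-4.4 without its Hessian remainder. Appendix B.5 proves both results and compares the remainder with zero.

## 5 Validation on explicit examples

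We test the conditions on $\lambda$ with a one-dimensional problem. Let $P$ be uniform on $\mathcal H=[-1,1]$, let $\ell(h,(x,y))=1-e^{-(hx-y)^2}$, and let $\mathcal D_t$ be the point mass at $(x_t,0)$ with $x_t>0$. Then
$$\hat L_t(h)=L_t(h)=1-e^{-x_t^2h^2}.$$

All of FM's assumptions hold. The loss is smooth and bounded, and $\mathcal H$ is compact. Each $R-L_i$ has the unique, nondegenerate minimizer $g_i=0$, where the prior density is positive. Their covariance assumption becomes $1-\mathbb E_Pe^{\lambda R}\,\mathbb E_Pe^{-\lambda R}\le0$, which follows from Cauchy–Schwarz. The oracle loss is $O_T=0$.

**Proposition 5.1.** *(a) If all $x_t=1$, then $B_{m,T}\ge e^{-\lambda T}L_1(P)$, where $L_1(P)>0$.*

*(b) For every positive sequence $(c_T)$ there is a sequence $(x_t)$ such that $B_{m,T}\ge1-3/\sqrt T$ for all $m$, all $T\ge2$ and all $\lambda\le c_T$.*

The proof is in Appendix B.6. The proposition has three consequences.

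**The literal statement is false.** If $\lambda=\lambda_T$ does not depend on $m$, take $c_T=\lambda_T$ in (b). Both limits in (6) exist, but the left one is $1$ and the right one is $0$.

**Our range of temperatures is exact.** The bound $\limsup_T\limsup_m(B_{m,T}-O_T)\le0$ holds for all problems satisfying FM's assumptions if and only if $\lim_m\lambda(m,T)=\infty$ for all large $T$. Sufficiency is Theorem 4.3(a). For necessity, apply (b) with $c_T>\liminf_m\lambda(m,T)$ at the infinitely many $T$ where this lower limit is finite.

**The hypotheses of Theorem 4.3(b) are needed.** By (a), the condition $\lambda T\to\infty$ cannot be dropped, even when there is only one data point. By (b) with $c_T=1$, equicontinuity cannot be dropped, even for $\lambda=\sqrt m/T$, since then $B_{m,T}\to1$ as $T\to\infty$ with $T\ge\sqrt m$.

## 6 Limitations

The oracle bounds concern exact Gibbs posteriors, bounded losses and independent samples. Convergence rates would require a quantitative lower bound on the prior mass near the oracle. We do not prove FM-4.3 for literally every $\lambda_T>0$, since Section 5 refutes that reading. We claim no simplification of (1), whose standard proof is already one line.

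## 7 Conclusions

The oracle bound of Friedman and Meir follows from two facts. The sequential Gibbs posterior nearly minimizes the total loss, and a hypothesis that matches a leave-one-task-out oracle in total loss also matches it on the omitted task. This argument removes the Laplace expansions and the assumptions that supported them, and it strengthens the conclusion from an average to a bound for every task.

## A Appendix – notation glossary

| Symbol | Meaning |
|---|---|
| $L_t$, $\hat L_t$ | Expected and empirical loss on task $t$ |
| $R$, $\hat R$ | Their sums over all $T$ tasks |
| $f(\rho)$ | Mean of $f$ under $\rho$ |
| $P$, $Q$ | Prior and final Gibbs posterior |
| $g_i$ | Minimizer of $R-L_i$ (depends on $T$) |
| $B_{m,T}$, $O_T$ | Expected backward transfer and average oracle loss |

## B Appendix – proofs

The only concentration result we quote is Hoeffding's lemma (Hoeffding, 1963): if $X\in[0,K]$, then $\mathbb Ee^{s(\mathbb EX-X)}\le e^{s^2K^2/8}$ for all real $s$. Apply it with $s=\lambda/m_t$ to each example and multiply, using independence. For every fixed $h$ and every set of tasks $I$, this gives
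$$\mathbb E\,e^{\lambda\sum_{t\in I}(L_t(h)-\hat L_t(h))}\le\exp\Big(\sum_{t\in I}\frac{\lambda^2K^2}{8m_t}\Big).\tag{9}$$

### B.1 Proof of Theorem 3.1

We may assume that the divergence is finite. Put $q=d\rho/d\pi$ and $\varphi=\lambda(f-\hat L_T)$. By Jensen's inequality,
$$\varphi(\rho)-D_{\mathrm{KL}}(\rho\|\pi)=\mathbb E_\rho\log(e^\varphi/q)\le\log\mathbb E_\rho(e^\varphi/q)\le\log\mathbb E_\pi e^\varphi,$$
which is (1). Now take $f=\frac1{T-1}\sum_{t<T}L_t$. By (9) and then Hölder's inequality,
$$\mathbb E_{S_T}\mathbb E_\pi e^\varphi\le e^{\lambda^2K^2/(8m_T)}\,\mathbb E_\pi e^{\lambda(f-L_T)}\le e^{\lambda^2K^2/(8m_T)}\prod_{t<T}\big(\mathbb E_\pi e^{\lambda(L_t-L_T)}\big)^{1/(T-1)}.$$
By Markov's inequality, with probability at least $1-\delta$, the quantity $\mathbb E_\pi e^\varphi$ is at most $1/\delta$ times the right side. This event does not involve $\rho$, and on it (1) gives (2). $\square$

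### B.2 Proof of Lemma 4.1

Jensen's inequality and the definition of $\rho$ give
$$\lambda f(\rho)\le\log\mathbb E_\rho e^{\lambda f}=\log\mathbb E_\pi e^{\lambda(f-\hat f)}-\log Z_\pi.\tag{10}$$
By Jensen's inequality and Fubini's theorem, the first term on the right has expectation at most $\log\mathbb E_\pi\mathbb E\,e^{\lambda(f-\hat f)}$. Applying (9) proves (3).

Restricting the integral to $U$ and using Jensen's inequality once more,
$$Z_\pi\ge\pi(U)\,\mathbb E_\pi[e^{-\lambda\hat f}\mid U]\ge\pi(U)\,e^{-\lambda\mathbb E_\pi[\hat f\mid U]}.$$
Take logarithms and then expectations. Since $\mathbb E\hat f(h)=f(h)$, this proves (4). $\square$

### B.3 Proof of Theorem 4.2

Fix $T$, $i<T$ and $\varepsilon>0$. By dominated convergence, $R$ is continuous. Hence $U=\{h:R(h)<R(g_i)+\varepsilon\}$ is a neighborhood of $g_i$, and $P(U)>0$.

Since $g_i$ minimizes $R-L_i$, inequality (7) holds. Integrate it against $Q$, and apply (3) and (4) with $\pi=P$ and $f=R$:
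$$\mathbb EL_i(Q)-L_i(g_i)\;\le\;\mathbb ER(Q)-R(g_i)\;\le\;\frac{T\lambda K^2}{8m}+\varepsilon+\frac1\lambda\log\frac1{P(U)}.\tag{11}$$
The set $U$ does not depend on $m$. Letting $m\to\infty$ and then $\varepsilon\to0$ proves (5).

Averaging (5) gives $\limsup_mB_{m,T}\le O_T$ for every $T$. If the joint or iterated limit of $B_{m,T}$ exists, it equals $\lim_T\limsup_mB_{m,T}$, so (6) follows. $\square$

### B.4 Proof of Theorem 4.3

Put $\Delta=\sup_h(R(h)-\hat R(h))$. With $\pi=P$ and $f=R$, the first term on the right of (10) is at most $\lambda\Delta$. Together with (4), this gives
$$\mathbb ER(Q)\le\mathbb E\Delta+\sup_UR+\frac1\lambda\log\frac1{P(U)}.\tag{12}$$

We bound $\mathbb E\Delta$ by the classical covering argument for uniform laws of large numbers (cf. Jennrich, 1969). Choose an $r$-net of $\mathcal H$ of finite size $N_r$, and let
$$\omega_r(z)=\sup_{\|h-h'\|\le r}|\ell(h,z)-\ell(h',z)|.$$
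These suprema are measurable by continuity and separability. At each net point, $\hat R$ has mean $R$ and variance at most $TK^2/m$. Moving each $h$ to a nearest net point therefore gives
$$\mathbb E\Delta\le N_rK\sqrt{T/m}+2\sum_{t=1}^T\mathbb E_{z\sim\mathcal D_t}\omega_r(z).\tag{13}$$

(a) Fix $T$. We have $\omega_r\le K$, and uniform continuity gives $\omega_r(z)\to0$ as $r\to0$ for each $z$. By (13) and dominated convergence, $\limsup_m\mathbb E\Delta\le0$. By (12), we may replace $T\lambda K^2/(8m)$ by $\mathbb E\Delta$ in (11), and the proof ends as before.

(b) Fix $\varepsilon>0$. By equicontinuity and compactness, there is an $r>0$ with $\omega_r(z)\le\varepsilon$ for all $z$. Cover the support of $P$ by finitely many open balls of radius $r/2$ centered in the support, and let $p>0$ be their smallest mass. Every ball of radius $r$ centered in the support contains one of them, so it has mass at least $p$.

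Let $g$ be a point among $g_1,\dots,g_{T-1}$ with the smallest value of $R$. By (7), $L_i(g)\le L_i(g_i)$ for every $i<T$. Hence $R(g)\le(T-1)O_T+K$.

Take $U$ to be the ball of radius $r$ about $g$, so that $\sup_UR\le R(g)+T\varepsilon$. Since $(T-1)B_{m,T}\le\mathbb ER(Q)$, inequalities (12) and (13) give
$$B_{m,T}-O_T\le\frac1{T-1}\Big(K+3T\varepsilon+N_rK\sqrt{T/m}+\frac1\lambda\log\frac1p\Big).$$
Neither $N_r$ nor $p$ depends on $(m,T,\lambda)$. The right side therefore tends to $3\varepsilon$, and $\varepsilon$ was arbitrary. $\square$

### B.5 Proofs of Theorem 4.4 and Corollary 4.5

Let $w=e^{-\sum_{j\ne i}\lambda_j\hat L_j}$ and $\pi=wP/\mathbb E_Pw$. This distribution is fixed, because the samples $S_j$, $j\ne i$, are fixed. In Lemma 4.1, take $I=\{i\}$ and $\lambda=\lambda_i$. Then $\rho=Q$, and
$$Z_\pi-Z_P=\frac{\mathrm{cov}_P(i)}{\mathbb E_Pw}\ge0.$$
Apply (3) to $\pi$, replace $Z_\pi$ by $Z_P$, and apply (4) to $P$. This proves (8). $\square$

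For the corollary, take $U=\{h:L_i(h)<L_i(h_i^*)+\varepsilon\}$, which has positive prior mass. Averaging (8) over the other samples gives
$$0\le\mathbb EL_i(Q)-L_i(h_i^*)\le\varepsilon+\frac{K^2/8+\log(1/P(U))}{\sqrt m}.$$
Let $m\to\infty$ and then $\varepsilon\to0$. $\square$

**The remainder in FM-4.4.** FM add the limit of $\sum_{i<T}\mathbb E\log\det H_i/(2\sqrt m\,(T-1))$, where $H_i$ is a Hessian at $h_i^*$.

In the version proved in their appendix, $H_i$ is the Hessian of $L_i$. It does not depend on $m$, so the remainder is zero whenever the logarithms are finite.

In their main text, $H_i$ is the Hessian of $\hat L_i$. Suppose that, for large $m$, it is positive definite with integrable log-determinant. The Hessian for $m+1$ examples is the average of its leave-one-out versions, so concavity of $\log\det$ makes $\mathbb E\log\det H_i$ nondecreasing in $m$. The remainder is then nonnegative, and Corollary 4.5 implies this version too.

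### B.6 Proof of Proposition 5.1

Since $0\le\hat R\le T$, we have $e^{-\lambda T}\le dQ/dP\le e^{\lambda T}$. The lower bound proves (a).

For (b), set $x_t=t\exp(\max_{n\le t^2}nc_n)$. If $\lambda\le c_T$ and $t\ge\sqrt T$, then
$$1-L_t(Q)=\mathbb E_Qe^{-x_t^2h^2}\le e^{Tc_T}\,\frac{\sqrt\pi}{2x_t}\le\frac1t\le\frac1{\sqrt T}.$$
Fewer than $\sqrt T$ tasks have $t<\sqrt T$. Therefore
$$1-B_{m,T}\le\frac{\sqrt T}{T-1}+\frac1{\sqrt T}\le\frac3{\sqrt T}.\qquad\square$$
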